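# Constraint Risk in Linear Programs with Row and Column Dependence: Sharp Exponents

Claude

*Autonomous unpublished manuscript*

Let the coefficient errors of a linear program be uniformly distributed over a symmetric box cut by at most one homogeneous linear equation per row and one per column. Ignoring the equations is safe in the worst case, but it can understate the probability of violating a constraint. For a nonnegative policy with positive slack, we show that a probability $q$ computed without the equations becomes at most $q^{1/4}$ with them, up to a factor logarithmic in $1/q$, whatever the size of the program. The best exponent is determined for every such system of equations. The proof rests on an extension of Finner's inequality to independent log-concave variables conditioned on arbitrary linear equations.

## SCOPE

Friedman and Reklaitis (1975) describe an uncertain linear program by a best estimate and a range for each coefficient, together with linear equations, such as material balances, along some rows and columns. They take the variations to be uniformly distributed and purchase enough flexibility to reach the permanently feasible set, where no admissible variation causes a violation. They also observe that deleting the equations can only shrink this set, so that treating the coefficients as independent is conservative.

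A planner who accepts a small risk of violation will want to use the same shortcut. Is it still conservative? It is not, because equations can force several coefficients of one constraint to rise together. When rows and columns are both dependent, each coefficient may be linked to all the others through a chain of equations, and one might expect the error to grow with the size of the model. This paper determines how large it can be.

## CONCLUSIONS AND SIGNIFICANCE

Assume uniform variations and a nonnegative policy with positive slack in constraint $i$. A violation probability $q$ in the independent model then corresponds to a true probability of at most $q^{1/\kappa_i}$, up to a logarithmic factor. The integer $\kappa_i$ depends only on the equations and on which coefficients are uncertain. Unless the row cannot vary at all, no better exponent holds for all ranges and policies. The largest possible values of $\kappa_i$ are as follows.

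| Dependence equations | Positive coefficients | Coefficients of either sign |
|---|---|---|
| Compatible | 1 | 2 |
| General | 2 | 4 |

Here *compatible* means that the coefficients are nonzero and that the row and column equations can be scaled to agree wherever they cross. No entry depends on the size of the program. A prescribed risk for each constraint can therefore be guaranteed by a single linear program.

The underlying inequality applies to any product of log-concave densities restricted to an affine subspace. For instance, if $X$ is uniform on a section of a box by $d$ linear equations, then

$$E\prod_k f_k(X_k)\le\prod_k\left(E f_k(X_k)^{d+1}\right)^{1/(d+1)}\tag{1}$$

for all nonnegative Borel functions $f_k$, however many coordinates there are.

---

Earlier work bearing on the question falls into three groups.

The first gives probability guarantees for robust linear programs (Ben-Tal and Nemirovski, 2000; Bertsimas and Sim, 2004; Bertsimas et al., 2021). These start from independence or from assumed tail or moment bounds. For the present model such bounds have first to be proved.

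The second concerns a single equation. Independent log-concave variables conditioned on their sum are negatively associated (Efron, 1965; Joag-Dev and Proschan, 1983). For row dependence alone, this already gives the moment bound used in Proposition 4, with the Cauchy–Schwarz inequality handling mixed signs. Under column dependence alone, the entries of a row remain independent. Neither argument covers interlocking row and column equations.

The third concerns generalized Hölder inequalities. Finner (1992) treated product measures, and Carlen, Lieb and Loss (2004) proved the analogue of (1) on the sphere with exponent 2. Barthe et al. (2011) obtained versions for blocks of coordinates, Dirichlet laws and several discrete models, using semigroups that commute with the coordinate maps. Caputo and Salez (2024) gave a criterion based on contractive couplings. Proposition 1 needs neither structure. To our knowledge, (1) is new even for a general hyperplane section of a cube.

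Our proof uses mass transport in the manner of McCann (1997) and Barthe (1998), with a convex cost as in Gangbo and McCann (1996). Ascolani et al. (2024) moved only some coordinates of a transport map in their analysis of the Gibbs sampler. Here such a move would break the equations. The additional idea is a cost for which the optimal displacement splits, up to a small error, into sign-consistent elementary vectors (Rockafellar, 1969). Any selection of them keeps a point feasible and defines a one-to-one map.

## THE RISK OF A POLICY

The constraints are

$$\sum_{j=1}^N (a_{ij}+\delta a_{ij})\,y_j\le b_i+\delta b_i,\qquad i=1,\dots,M,\qquad y\ge0 .$$

The variations satisfy $|\delta a_{ij}|\le\alpha_{ij}$, $|\delta b_i|\le\beta_i$, and

$$\sum_{i=1}^M\eta_{ij}\,\delta a_{ij}=0\quad(j\in C),\qquad \sum_{j=1}^N\mu_{ij}\,\delta a_{ij}=0\quad(i\in R).\tag{2}$$

We regard $-\delta b_i$ as an entry $\delta a_{i,N+1}$ that occurs in no equation, with $\alpha_{i,N+1}=\beta_i$ and $y_{N+1}=1$. An entry is *uncertain* if its range is positive. All other entries are omitted.

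Let $L$ be the space of solutions of (2), and let $P$ be its intersection with the box of ranges. The variation is uniform on $P$ with respect to volume in $L$. Put

$$s_i=b_i-\sum_{j=1}^N a_{ij}y_j,\qquad W_i=\sum_{j=1}^{N+1}y_j\,\delta a_{ij},\qquad p_i=\operatorname{Prob}(W_i>s_i).$$

Thus $p_i$ is the risk of violating constraint $i$. Let $q_i$ be the same probability when equations (2) are deleted, so that the entries are independent and uniform on their ranges.

A *circuit* of a subspace $L\subset\mathbb R^n$ is a nonzero vector $r\in L$ whose support is minimal under inclusion, scaled so that $\|r\|_1=1$. The set $\Gamma$ of circuits is finite and symmetric. We use two standard facts (Rockafellar, 1969).

- A vector of $L$ that vanishes off the support of a circuit is a multiple of that circuit.
- Every $v\in L$ is a nonnegative combination of circuits whose nonzero entries have the signs of the corresponding entries of $v$. The coefficients then sum to $\|v\|_1$.

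For the space defined by (2), let $\kappa_i$ be the largest number of positive entries that a circuit has in row $i$. If all circuits vanish on row $i$, set $\kappa_i=1$.

## A PRODUCT INEQUALITY UNDER LINEAR EQUATIONS

In this section $L$ is any subspace of $\mathbb R^n$. The random vector $X$ lies in a translate of $L$ and has there a density proportional to $\prod_k g_k(x_k)$, where each $g_k:\mathbb R\to[0,\infty)$ is log-concave. Indicators of intervals are allowed.

Let $f$ be a function on this translate. We say that a circuit $r$ *raises* $f$ if $f(x+tr)>f(x)$ for some $x$ and some $t>0$.

**Proposition 1.** Let $f_1,\dots,f_m$ be nonnegative Borel functions with finite expectations, and let $\theta_1,\dots,\theta_m>0$. If

$$\sum_{l:\ r\text{ raises }f_l}\theta_l\le1\qquad\text{for every } r\in\Gamma,\tag{3}$$

then

$$E\prod_l f_l(X)^{\theta_l}\le\prod_l\big(Ef_l(X)\big)^{\theta_l}.\tag{4}$$

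**Proof:** There are six steps.

*Step 1: Reductions.* Translate so that $X\in L$. We may assume $\dim L\ge1$ and discard any coordinate that vanishes on $L$. Volumes, interiors and derivatives are taken in $L$.

Truncating $f_l$ from above, adding a positive constant, and convolving with a nonnegative mollifier do not enlarge the set of circuits that raise it. By monotone and dominated convergence, we may take each $f_l$ bounded, continuous and positive.

Next restrict each $g_k$ to compact intervals that increase to the interior of its support. The resulting laws converge in total variation, and $-\log g_k$ is Lipschitz on each such interval. We may therefore assume that the law $\pi$ of $X$ has density $e^{-V}$ on a set $P$, where:

- $P$ is the intersection of $L$ with a compact box and has nonempty interior;
- $V(x)=\sum_kV_k(x_k)$, with each $V_k$ convex and Lipschitz on all of $\mathbb R$.

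Normalize so that $Ef_l=1$, and let $D_l$ be the set of circuits that raise $f_l$. For each $r$ at which (3) is strict, append the constant function 1, with $D_l=\{r\}$ and with the missing weight. Then $D_l$ still contains every circuit that raises $f_l$, and

$$\sum_{l:\ r\in D_l}\theta_l=1\qquad(r\in\Gamma).\tag{5}$$

Fix a compact set $Q$ of positive volume in the interior of $P$. Put $\Phi=\prod_l f_l^{\theta_l}$ and $Z=\int_Q\Phi\,d\pi$. Let $\nu$ be the probability measure with density $\Phi 1_Q/Z$ relative to $\pi$. It suffices to prove $Z\le1$, since $Q$ can then be increased to the interior of $P$.

*Step 2: The transport map.* Let $\Delta$ be the $\ell_1$ diameter of $P$. If two circuits $r,r'$ have opposite signs in some coordinate, then $\|r+r'\|_1<2$. We can thus choose $K>0$ so that

$$(K+\sqrt\Delta)\,\|r+r'\|_1\le 2K\qquad\text{for all such pairs.}\tag{6}$$

For $\varepsilon>0$ and $u\in L$, define

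$$H_0(u)=\tfrac{\varepsilon}{2}|u|^2,\qquad H_r(u)=\tfrac13(u\cdot r-K)_+^3\quad(r\in\Gamma).$$

Write $\Gamma_0=\Gamma\cup\{0\}$. For $D\subset\Gamma_0$ let $H_D=\sum_{r\in D}H_r$, and let $H=H_{\Gamma_0}$. The function $H$ is $C^2$ with Hessian at least $\varepsilon I$. Its convex conjugate $h=H^*$ is therefore $C^2$, with $\nabla h=(\nabla H)^{-1}$ and Hessian at most $I/\varepsilon$.

Apply Kantorovich duality to the cost $h(z-x)$ on $P\times P$ (Villani, 2009, Theorem 5.10). It gives functions satisfying

$$\psi(x)=\max_{z\in P}\,[\chi(z)-h(z-x)],\qquad \chi(z)=\min_{x\in P}\,[\psi(x)+h(z-x)],$$

and a coupling of $\pi$ and $\nu$ concentrated on the *tight* pairs, those with $\chi(z)-\psi(x)=h(z-x)$.

Both functions are Lipschitz, and $\psi+|x|^2/(2\varepsilon)$ is convex. By Alexandrov's theorem (Villani, 2009, Theorem 14.25), at almost every $x$ the function $\psi$ has a second-order expansion with a symmetric matrix $\Psi(x)$. This matrix is also the derivative of $u(x)=\nabla\psi(x)$ relative to the set where the gradient exists.

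Let $(x,z)$ be a tight pair of interior points. If $\psi$ is differentiable at $x$, the first-order condition gives

$$z=T(x):=x+\nabla H(u(x)).\tag{7}$$

If $\chi$ is differentiable at $z$, then likewise $x=z-\nabla H(\nabla\chi(z))$.

Both measures have densities, so $T$ carries $\pi$ to $\nu$. Moreover, there is a Borel set $\Omega$ of interior points with $\pi(\Omega)=1$ on which $\Psi$ exists, $T(x)\in Q$, the pair $(x,T(x))$ is tight, and $T$ is one-to-one.

For $D\subset\Gamma_0$ define the partial move

$$S_D(x)=x+\nabla H_D(u(x)).$$

With $t_r=(u\cdot r-K)_+^2$, and writing $S_0$ for $S_{\{0\}}$, we have

$$S_D(x)=x+\sum_{r\in D}t_r r\quad(D\subset\Gamma),\qquad S_0(x)=x+\varepsilon u,\qquad T(x)=S_\Gamma(x)+\varepsilon u .$$

*Step 3: The circuits in use agree in sign.* Fix $x\in\Omega$ and let $\ell=\max_{r\in\Gamma}u\cdot r$. Decomposition into circuits gives $u\cdot v\le\ell\|v\|_1$ for every $v\in L$. If $\ell>K$, then

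$$\ell(\ell-K)^2\le u\cdot\nabla H(u)=u\cdot(T(x)-x)\le\ell\Delta .$$

Hence $\ell\le K+\sqrt\Delta$ in all cases. Taking $v=u$ shows that $|u|\le\sqrt n\,(K+\sqrt\Delta)$, a bound independent of $\varepsilon$.

If $t_r>0$ and $t_{r'}>0$, then

$$2K<u\cdot(r+r')\le(K+\sqrt\Delta)\|r+r'\|_1 .$$

By (6), $r$ and $r'$ have opposite signs in no coordinate. For $D\subset\Gamma$, every coordinate of $S_D(x)$ therefore lies between the corresponding coordinates of $x$ and $S_\Gamma(x)$.

For small $\varepsilon$, the point $S_\Gamma(x)=T(x)-\varepsilon u$ belongs to $P$ for all $x\in\Omega$. Since $P$ is a section of a box,

$$S_D(\Omega)\subset P\qquad(D\subset\Gamma).\tag{8}$$

*Step 4: Every partial move is one-to-one.* Let $D\subset\Gamma_0$ have complement $\bar D$. For all $v,\bar v\in L$,

$$h(v+\bar v)\le H_D^*(v)+H_{\bar D}^*(\bar v).$$

Equality holds when $v$ and $\bar v$ are the gradients of $H_D$ and $H_{\bar D}$ at a common point.

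Take $x,x'\in\Omega$ with $S_D(x)=S_D(x')$. Let $v,\bar v$ be those gradients at $u(x)$, and let $v',\bar v'$ be those at $u(x')$. Since $x+v=x'+v'$,

$$T(x')-x=v+\bar v',\qquad T(x)-x'=v'+\bar v .$$

It follows that

$$\begin{aligned}h(T(x')-x)+h(T(x)-x')&\le h(T(x)-x)+h(T(x')-x')\\&=[\chi(T(x'))-\psi(x)]+[\chi(T(x))-\psi(x')].\end{aligned}$$

Each bracket is at most the corresponding term on the left, so the pair $(x,T(x'))$ is tight. By (7), $T(x')=T(x)$, and hence $x'=x$.

*Step 5: Jacobians and densities.* Let $G_D=\nabla^2H_D(u(x))$, and define

$$J_D=\det(I+G_D\Psi),\qquad U_D(x)=|J_D|\,e^{V(x)-V(S_D(x))}.$$

The map $S_D$ is one-to-one and differentiable relative to $\Omega$, with Jacobian $J_D$. The area formula for such maps (Ambrosio et al., 2008, Section 5.5) gives

$$\int f(S_D(x))\,U_D(x)\,d\pi(x)=\int_{S_D(\Omega)}f\,e^{-V}\qquad(f\ge0).\tag{9}$$

Apply this to $T=S_{\Gamma_0}$, using $\pi(\Omega')=\nu(T(\Omega'))$ for Borel sets $\Omega'\subset\Omega$. We obtain

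$$Z=\Phi(T(x))\,U_{\Gamma_0}(x)\qquad\text{for $\pi$-almost every }x.\tag{10}$$

In particular, $J_{\Gamma_0}\ne0$ almost everywhere.

Fix such an $x$ and write $G=G_{\Gamma_0}$. The function $x'\mapsto\psi(x')+h(T(x)-x')$ has a minimum at $x$, so $\Psi+G^{-1}$ is positive semidefinite. The nonsingular matrix $I+G\Psi$ is similar to $G^{1/2}(G^{-1}+\Psi)G^{1/2}$, and so has positive eigenvalues.

Factor $G_{\{r\}}=B_rB_r^{\mathsf T}$ for each $r\in\Gamma_0$, and place the $B_r$ side by side to form $B$. Then $G=BB^{\mathsf T}$, and $B^{\mathsf T}\Psi B$ has the same nonzero eigenvalues as $G\Psi$. Thus $I+B^{\mathsf T}\Psi B$ is positive definite. By Sylvester's determinant identity, $J_D$ is its principal minor on the columns belonging to $D$.

View this matrix as the Gram matrix of an ordered list of vectors, and attach to each vector its squared distance from the span of its predecessors. The full determinant is the product of these numbers. A principal minor is at least the product of the numbers attached to its own vectors, because deleting predecessors cannot decrease a distance. With (5), this gives the Hadamard-type inequality

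$$J_{\Gamma_0}\le J_0\prod_lJ_{D_l}^{\theta_l},\tag{11}$$

in which every factor is positive.

Now consider a coordinate $k$ in which $S_\Gamma(x)$ differs from $x$. By Step 3 and (5), the move $S_{D_l}$ covers a fraction $\sigma_l\in[0,1]$ of that difference, and $\sum_l\theta_l\sigma_l=1$. In the remaining coordinates no $S_{D_l}$ moves at all. Convexity of the $V_k$ gives

$$\sum_l\theta_l\,[V(S_{D_l}(x))-V(x)]\le V(S_\Gamma(x))-V(x).\tag{12}$$

Since $V$ is Lipschitz and $u$ is bounded, (11) and (12) yield

$$U_{\Gamma_0}\le e^{O(\varepsilon)}\,U_0\prod_lU_{D_l}^{\theta_l}.\tag{13}$$

*Step 6: Integration.* The point $S_\Gamma(x)$ is reached from $S_{D_l}(x)$ along circuits that do not raise $f_l$. Also, $\ln f_l$ is uniformly continuous on $P$. Hence, uniformly in $x$ as $\varepsilon\to0$,

$$f_l(T(x))\le e^{o(1)}f_l(S_\Gamma(x))\le e^{o(1)}f_l(S_{D_l}(x)).$$

Combine this with (10) and (13), take logarithms, and use $\ln t\le t-1$. Almost everywhere,

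$$\ln Z\le o(1)+[U_0(x)-1]+\sum_l\theta_l\,[f_l(S_{D_l}(x))\,U_{D_l}(x)-1].$$

Integrate with respect to $\pi$. By (8) and (9), each term of the sum has nonpositive integral. The set $S_0(\Omega)$ lies within distance $O(\varepsilon)$ of $P$, so (9) also gives $\int U_0\,d\pi\le1+o(1)$. Since $Z$ does not depend on $\varepsilon$, we conclude that $Z\le1$. ∎

For functions of blocks of coordinates, the circuit condition describes exactly which inequalities hold.

**Proposition 2.** Fix $L$, sets of coordinates $A_1,\dots,A_m$, and weights $\theta_l>0$. Inequality (4) holds for every $X$ of the above form, and all nonnegative integrable $f_l$ depending only on the coordinates in $A_l$, if and only if

$$\sum_{l:\ A_l\cap\,\operatorname{supp}r\ne\emptyset}\theta_l\le1\qquad\text{for every }r\in\Gamma.\tag{14}$$

The condition is necessary even if $X$ is restricted to uniform laws on intersections of $L$ with symmetric boxes.

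**Proof:** A circuit that vanishes on $A_l$ cannot raise $f_l$, so sufficiency follows from Proposition 1.

For necessity, fix a circuit $r$. Give coordinate $k$ the range $|r_k|$ on the support of $r$, and a small range $\tau$ elsewhere. Write $X=\xi r+v$, with $v$ in a fixed complement of $\mathbb Rr$ in $L$. The bounds off the support force $v=O(\tau)$. Given $v$, the variable $\xi$ is uniform on an interval with endpoints $\pm1+O(\tau)$. Thus, as $\tau\to0$,

$$X\to\xi r\ \text{ in law, with $\xi$ uniform on }[-1,1].\tag{15}$$

For each $A_l$ that meets the support, choose $k$ in the intersection and let $f_l$ be the indicator of $x_kr_k>0$. Let the other $f_l$ equal 1. In the limit, (4) reads $1/2\le2^{-\theta}$, where $\theta$ is the sum in (14). Hence $\theta\le1$. ∎

A circuit of a system of $d$ equations has at most $d+1$ nonzero entries, which proves (1).

Proposition 2 also controls simultaneous violations. Under column dependence alone, a circuit has at most two nonzero entries. Taking the rows as blocks, the probability that all constraints in a given set fail together is at most $\prod p_i^{1/2}$, the product being over that set.

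## EXPONENTS FOR ROW AND COLUMN DEPENDENCE

We return to equations (2), considering only the coefficients $\eta_{ij}$ ($j\in C$) and $\mu_{ij}$ ($i\in R$) of uncertain entries with $j\le N$. The system is *positive* if all these coefficients are positive. It is *compatible* if they are nonzero and the equations can be multiplied by nonzero constants so that $\eta_{ij}=\mu_{ij}$ wherever both occur.

**Proposition 3.** Every circuit has at most four nonzero entries in any row, so $\kappa_i\le4$. If the system is positive or compatible, then $\kappa_i\le2$. If it is both, or if $R$ is empty, then $\kappa_i=1$.

**Proof:** These are the circuits of a network with gains, whose shapes are known (Zaslavsky, 1991). A direct count suffices here.

*Case 1: General equations.* Take a circuit with $n_0\ge2$ nonzero entries. Call an equation active if it has a nonzero coefficient on the support, and let its degree be the number of such coefficients. Each active equation has degree at least 2. There are at least $n_0-1$ active equations, since the solutions on this support form a line.

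Let $m_0$ be the number of entries of the support that occur in fewer than two equations. Summing over the active equations,

$$\sum(\text{degree}-2)\le(2n_0-m_0)-2(n_0-1)=2-m_0.\tag{16}$$

Thus $m_0\le2$, and the equation of row $i$, if there is one, involves at most $4-m_0$ entries of the support. Row $i$ contains at most $m_0$ others. The total is at most four.

*Case 2: Positive equations.* Suppose that row $i$ has three positive entries. Since $m_0\le2$, we have $i\in R$, and the row equation forces a fourth, negative entry. By (16), $m_0=0$ and every other active equation has degree 2.

Regard the support as a bipartite graph on the rows and columns. At each node of degree 2, the two entries have opposite signs. A trail leaving node $i$ first returns after an even number of edges, so its first and last entries have opposite signs. The four entries of row $i$ are therefore two positive and two negative, a contradiction.

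*Case 3: Compatible equations.* Scale the equations to agree, and multiply each entry that occurs in them by its coefficient. Regard entry $(i,j)$ as an arc from row $i$ to column $j$, and merge all rows and columns without equations into one node. Equations (2) now express conservation of flow, with the balance at the merged node following from the others.

A circuit is a flow around a simple cycle. It uses at most two arcs leaving any node, and two such arcs carry flows of opposite sign. Hence $\kappa_i\le2$. If the system is also positive, all scale factors can be chosen positive, and then $\kappa_i=1$.

Finally, if $R$ is empty, every circuit lies in one column. ∎

Put $w_j=\alpha_{ij}y_j$ and define

$$\Lambda(\lambda)=\sum_j\ln\frac{\sinh\lambda w_j}{\lambda w_j},\qquad \Lambda^*(s)=\sup_{\lambda\ge0}\,[\lambda s-\Lambda(\lambda)],$$

where a term with $\lambda w_j=0$ is zero. The number $e^{-\Lambda^*(s_i)}$ is the usual Chernoff bound for $q_i$.

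**Proposition 4.** Let $y\ge0$ and $s_i>0$, and suppose the $w_j$ are not all zero. Then

$$p_i\le e^{-\Lambda^*(s_i)/\kappa_i}\le\exp\left(-\frac{3s_i^2}{2\kappa_i\sum_jw_j^2}\right).\tag{17}$$

If $q_i=0$, then $p_i=0$. Otherwise,

$$p_i\le\left[e\,q_i\left(1+5\sqrt{\ln(1/q_i)}\right)\right]^{1/\kappa_i}.\tag{18}$$

Conversely, fix the uncertain entries and any system (2) that does not force the variation of row $i$ to vanish. For no $\theta>1/\kappa_i$ is there a constant $c_0$ such that $p_i\le c_0q_i^{\theta}$ for all positive ranges, all $y\ge0$ and all $s_i>0$.

**Proof:** Drop the subscript $i$ from $\kappa,s,p,q,W$.

For $\lambda\ge0$, apply Proposition 1 to $f_j=\exp(\kappa\lambda y_j\delta a_{ij})$ with weights $1/\kappa$. A circuit raises $f_j$ only if its $(i,j)$ entry is positive, so (3) holds.

By the Brunn–Minkowski inequality, $\delta a_{ij}$ either vanishes or has an even log-concave density supported in $[-\alpha_{ij},\alpha_{ij}]$. Such a density is a mixture of uniform densities on symmetric subintervals. Hence $Ef_j\le\sinh(\kappa\lambda w_j)/(\kappa\lambda w_j)$, and

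$$Ee^{\lambda W}\le e^{\Lambda(\kappa\lambda)/\kappa}.$$

Markov's inequality and the bound $\sinh t/t\le e^{t^2/6}$ give (17). This argument applies to any nonnegative weights $w_j$.

For (18) we need a lower bound on $q$. If $s\ge\sum_j w_j$, both probabilities vanish. Otherwise $q>0$, and we choose $\lambda>0$ with $\Lambda'(\lambda)=s$. Multiply the density of the independent sum by $e^{\lambda t-\Lambda(\lambda)}$ to obtain the density $\varphi(t)$ of a variable $Y$. It is log-concave, with mean $s$ and variance $\sigma^2=\Lambda''(\lambda)$, and

$$q\,e^{\Lambda^*(s)}=E\left[e^{-\lambda(Y-s)}1_{Y>s}\right].$$

For a log-concave density with mean $s$, one has $\rho:=\operatorname{Prob}(Y>s)\ge1/e$ (Lovász and Vempala, 2007) and $\varphi(s)\ge\max\varphi/e$ (Fradelizi, 1997). Every density of variance $\sigma^2$ satisfies $\max\varphi\ge1/(\sqrt{12}\,\sigma)$.

The hazard rate of $Y$ is nondecreasing. Given $Y>s$, the excess $Y-s$ is therefore stochastically at most an exponential variable of rate $\varphi(s)/\rho$. Consequently,

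$$q\,e^{\Lambda^*(s)}\ge\left(\frac1\rho+\frac{\lambda}{\varphi(s)}\right)^{-1}\ge\frac1{e\,(1+\sqrt{12}\,\lambda\sigma)}.\tag{19}$$

The function $t^{-2}-\sinh^{-2}t$ decreases for $t>0$, by Lazarević's classical inequality $\cosh t\le(\sinh t/t)^3$. Thus $\Lambda''$ is nonincreasing on $[0,\infty)$, and

$$\tfrac12\lambda^2\sigma^2\le\int_0^\lambda t\Lambda''(t)\,dt=\Lambda^*(s)\le\ln(1/q).$$

Since $\sqrt{24}<5$, (17) and (19) give (18).

For the converse, choose a circuit $r$ with $\kappa$ positive entries in row $i$, and use the ranges that led to (15). For $j\le N$, set $y_j=1/r_{ij}$ if $r_{ij}>0$, and $y_j=0$ otherwise. As $\tau\to0$, the law of $W$ tends to that of $\kappa\xi$. In the independent model it tends to that of a sum of $\kappa$ independent copies of $\xi$. With $s=\kappa-t$ and $0<t<1$,

$$p\to\frac{t}{2\kappa},\qquad q\to\frac{t^\kappa}{2^\kappa\,\kappa!}.$$

Letting $t\to0$ excludes every $\theta>1/\kappa$. ∎

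The exponent in (18) is thus exact. We do not know whether the logarithmic factor can be removed in general.

## SOLUTION PROCEDURES

Suppose a risk $\gamma_i\in(0,1)$ is acceptable for constraint $i$, which has $n_i$ uncertain entries. Set

$$\omega_i=\sqrt{\tfrac23\,\kappa_i\,n_i\ln(1/\gamma_i)}.$$

Any upper bound from Proposition 3 may be used for $\kappa_i$, so the circuits need not be computed.

In the flexibility model of Friedman and Reklaitis (1975), replace the permanently feasible set by the budget constraints of Bertsimas and Sim (2004):

$$\begin{aligned}\text{Minimize}\quad&cx+c^+z^++c^-z^-\\ \text{Subject to}\quad&Ax\le b,\qquad y=x+z^+-z^-\\&\sum_{j=1}^Na_{ij}y_j+\omega_iu_i+\sum_jv_{ij}\le b_i\qquad i=1,\dots,M\\&u_i+v_{ij}\ge\alpha_{ij}y_j\qquad\text{for each uncertain entry}\\&x,\ y,\ z^+,\ z^-,\ u,\ v\ge0.\end{aligned}\tag{20}$$

**Proposition 5.** For every feasible solution of (20), the corrected policy $y$ satisfies $p_i\le\gamma_i$ for each $i$.

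**Proof:** Put $w_j'=\min(w_j,u_i)$, so that $0\le w_j-w_j'\le v_{ij}$. Then

$$W_i\le\sum_jv_{ij}+\sum_jw_j'\,\frac{\delta a_{ij}}{\alpha_{ij}}.$$

A violation requires the last sum to exceed $\omega_iu_i$. This is impossible if all $w_j'$ vanish. Otherwise apply (17) with the weights $w_j'$. Since $\sum_j w_j'^2\le n_iu_i^2$, the probability is at most $\exp(-3\omega_i^2/(2\kappa_in_i))=\gamma_i$. ∎

Doubling the budget that this formula prescribes for independent variations therefore covers every system (2). For $n_i=100$ and $\gamma_i=0.01$, budgets of 17.6, 24.8 and 35.1 suffice when $\kappa_i$ is 1, 2 and 4. Protection against the whole box corresponds to a budget of 100.

## EXAMPLE

The following systems show that all bounds in Proposition 3 are attained. In each, $\xi$ is uniform on $[-1,1]$ and the right-hand sides are certain.

The single equation $\delta a_{11}-\delta a_{12}=0$ is compatible but not positive, and has $\kappa_1=2$.

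Next take two products and three raw materials, with ranges $(1,2,1)$ in each row. Let every column sum to zero, and impose

$$\delta a_{11}+\delta a_{12}+\delta a_{13}=0,\qquad\delta a_{21}+2\,\delta a_{22}+3\,\delta a_{23}=0 .$$

This system is positive but not compatible. The first row equals $\xi\,(1,-2,1)$, so $\kappa_1=2$. For $y=(1,0,1)$ and slack 1.8, the independent model reports a risk of $1/200$. The true risk is $1/20$.

Finally, take the ranges

$$\alpha=\begin{bmatrix}1&1&1&1\\1&1&0&0\\0&0&1&1\end{bmatrix},$$

let every column sum to zero, and impose

$$\delta a_{11}+\delta a_{12}=\delta a_{13}+\delta a_{14},\qquad\delta a_{21}=\delta a_{22},\qquad\delta a_{33}=\delta a_{34}.$$

The first row equals $\xi\,(1,1,1,1)$, so $\kappa_1=4$. For $y=(1,1,1,1)$ and slack $s\in[2,4]$,

$$p_1=\frac{4-s}{8},\qquad q_1=\frac{(4-s)^4}{384}.$$

At $s=3.5$, a reported risk of $1/6144$ corresponds to a true risk of $1/16$. By Propositions 3 and 4, no model of the form (2), however large, has a worse exponent than this one.

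## NOTATION

- $C,\ R$ = sets of dependent columns and rows
- $D$ = set of circuits, possibly including the index 0
- $H,\ h$ = convex function built from the circuits, and its conjugate
- $J_D,\ U_D$ = Jacobian of $S_D$, and its density-weighted form
- $L$ = solution space of the homogeneous equations
- $P$ = intersection of $L$ with the box of ranges
- $p_i,\ q_i$ = violation probabilities with and without the equations
- $s_i$ = slack of constraint $i$ at the best estimates
- $T,\ S_D$ = transport map and its partial moves
- $W_i$ = total variation of the terms of constraint $i$
- $\alpha_{ij},\ \beta_i$ = ranges
- $\Gamma$ = set of circuits
- $\eta_{ij},\ \mu_{ij}$ = coefficients of the column and row equations
- $\kappa_i$ = largest number of positive entries of a circuit in row $i$, taken to be at least 1

## LITERATURE CITED

Ambrosio, L., N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, Basel (2008).

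Ascolani, F., H. Lavenant, and G. Zanella, "Entropy Contraction of the Gibbs Sampler under Log-Concavity," arXiv preprint (2024).

Barthe, F., "On a Reverse Form of the Brascamp–Lieb Inequality," *Invent. Math.*, **134**, 335 (1998).

Barthe, F., D. Cordero-Erausquin, M. Ledoux, and B. Maurey, "Correlation and Brascamp–Lieb Inequalities for Markov Semigroups," *Int. Math. Res. Not.*, 2177 (2011).

Ben-Tal, A., and A. Nemirovski, "Robust Solutions of Linear Programming Problems Contaminated with Uncertain Data," *Math. Program.*, **88**, 411 (2000).

Bertsimas, D., D. den Hertog, and J. Pauphilet, "Probabilistic Guarantees in Robust Optimization," *SIAM J. Optim.*, **31**, 2893 (2021).

Bertsimas, D., and M. Sim, "The Price of Robustness," *Operations Res.*, **52**, 35 (2004).

Caputo, P., and J. Salez, "Entropy Factorization via Curvature," arXiv:2407.13457 (2024).

Carlen, E. A., E. H. Lieb, and M. Loss, "A Sharp Analog of Young's Inequality on $S^N$ and Related Entropy Inequalities," *J. Geom. Anal.*, **14**, 487 (2004).

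Efron, B., "Increasing Properties of Pólya Frequency Functions," *Ann. Math. Statist.*, **36**, 272 (1965).

Finner, H., "A Generalization of Hölder's Inequality and Some Probability Inequalities," *Ann. Probab.*, **20**, 1893 (1992).

Fradelizi, M., "Sections of Convex Bodies through Their Centroid," *Arch. Math.*, **69**, 515 (1997).

Friedman, Y., and G. V. Reklaitis, "Flexible Solutions to Linear Programs under Uncertainty: Inequality Constraints," *AIChE J.*, **21**, 77 (1975).

Gangbo, W., and R. J. McCann, "The Geometry of Optimal Transportation," *Acta Math.*, **177**, 113 (1996).

Joag-Dev, K., and F. Proschan, "Negative Association of Random Variables with Applications," *Ann. Statist.*, **11**, 286 (1983).

Lovász, L., and S. Vempala, "The Geometry of Logconcave Functions and Sampling Algorithms," *Random Struct. Algorithms*, **30**, 307 (2007).

McCann, R. J., "A Convexity Principle for Interacting Gases," *Adv. Math.*, **128**, 153 (1997).

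Rockafellar, R. T., "The Elementary Vectors of a Subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, p. 104, Univ. North Carolina Press, Chapel Hill (1969).

Villani, C., *Optimal Transport: Old and New*, Springer, Berlin (2009).

Zaslavsky, T., "Biased Graphs. II. The Three Matroids," *J. Combin. Theory Ser. B*, **51**, 46 (1991).
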